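# Optimal Dynamic Regret for Online Distributed Zeroth-Order Optimization with Strongly Pseudoconvex Cost Functions

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine the optimal dynamic regret of online distributed optimization when the global cost is strongly pseudoconvex and each agent observes one noisy function value per round. For this problem, Yan, Ma and Lu obtained the bound $O(\sqrt{1+\Gamma_T}\,T^{5/6}\sqrt{\ln T})$, where $\Gamma_T$ is the path length of the minimizers. We give an algorithm over time-varying digraphs whose expected dynamic regret is $O(\sqrt T+T^{3/5}\Gamma_T^{2/5})$. The algorithm knows neither $T$ nor $\Gamma_T$. The constraint set is an arbitrary compact convex set, and the minimizers may lie on its boundary. A lower bound shows that the rate is optimal up to a constant factor, even among centralized algorithms that know $\Gamma_T$. In particular, the regret is sublinear whenever $\Gamma_T=o(T)$.

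**Keywords** multi-agent systems; strongly pseudoconvex function; single-point feedback; dynamic regret; minimax rate

## 1 Introduction

In distributed optimization, agents minimize a sum of private costs by exchanging messages with their neighbors [2]. When the costs change with time, performance is measured by the dynamic regret, which compares the decisions with the moving minimizer [3]. Its size is governed by the horizon $T$ and the path length $\Gamma_T$ of the minimizers. For a single learner with gradient information and strongly convex costs, the optimal path-length dependence against arbitrary comparators is known up to logarithms [4].

With noisy function values only, gradients can be estimated from a single evaluation [5]. For a fixed smooth and strongly convex cost, the optimal error after $T$ rounds has order $T^{-1/2}$ [6], and a distributed version is studied in [7]. Changing costs are treated in [8, 9] under a budget on the variation of the function values.

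For path length, the closest results are those of Liu et al. [10], for one learner with smooth and strongly convex costs. They prove an upper bound $\tilde O(T^{2/3}\Gamma^{1/3})$ when the budget $\Gamma$ is known and the unconstrained minimizers are feasible. They also prove a lower bound of order $T^{3/5}\Gamma^{2/5}$. Unknown budgets are handled by bandit-over-bandit schemes in [10, 11], and a distributed method with several evaluations per round is given in [12].

These works assume convexity. Strongly pseudoconvex costs were treated with exact gradients in [13]. Other nonconvex models include delayed quasar-convex optimization [14] and distributed optimization with residual feedback [15]. For strongly pseudoconvex costs and noisy single-point feedback, Yan, Ma and Lu [1, Theorem 1 and (34)] obtained the expected dynamic regret bound
$$O\big(\sqrt{1+\Gamma_T}\;T^{5/6}\sqrt{\ln T}\big),$$
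which is sublinear when $\Gamma_T=o(T^{1/3}/\ln T)$.

We improve this bound to $O(\sqrt T+T^{3/5}\Gamma_T^{2/5})$, which is optimal. Thus, in the model of [1], neither nonconvexity nor ignorance of $\Gamma_T$ changes the rate, even by a logarithm. The algorithm has two main ingredients.

1. A *tracker* enlarges its step size and smoothing radius when its iterate travels far, and shrinks them otherwise. This resembles trust-region rules and the distance diagnostic of [16]. We show that it attains the optimal rate once its smallest scale is tuned to $\Gamma_T$.
2. A *master algorithm* tunes that scale by estimating its own regret. It uses random replays, an idea from [17, 18] also used in [9], together with a control variate of doubly robust form [19]. Our analysis uses second moments in place of union bounds, so no logarithm appears.

Section 2 describes the problem and the algorithm. Section 3 states the results and proves the upper bound. Section 4 gives the example behind the lower bound, and Section 5 concludes.

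**Notations:** $\|\cdot\|$ is the Euclidean norm on $\mathbb R^M$, $\mathbb B$ is the closed unit ball, and $\Pi_\Lambda$ is the projection onto $\Lambda$. The indicator of an event $E$ is $\mathbf 1_E$.

## 2 Problem Formulation

### 2.1 Basic Graph Theory

In round $t=1,2,\dots$, the agents $\mathcal V=\{1,\dots,n\}$ communicate over a digraph $\mathcal G(t)=(\mathcal V,\mathcal E(t),\mathbf X(t))$ that contains all self-loops. For a fixed $l>0$, the weight $[\mathbf X(t)]_{ij}$ is at least $l$ if $(j,i)\in\mathcal E(t)$, and it is zero otherwise.

**Assumption 1** Every $\mathbf X(t)$ is doubly stochastic. For some integer $G$, the union of $\mathcal G(kG+1),\dots,\mathcal G((k+1)G)$ is strongly connected for all $k\ge0$.

**Lemma 1** [2] *Under Assumption 1, there are $B>0$ and $\lambda\in(0,1)$, depending only on $n,l,G$, such that every product $\Psi=\mathbf X(t+k-1)\cdots\mathbf X(t)$ satisfies $|\Psi_{ij}-1/n|\le B\lambda^k$.*

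Fix an integer $\tau\ge nG$ with $B\lambda^\tau\le1/n$. A product of at least $\tau$ consecutive weight matrices has entries at most $2/n$. A message forwarded by everyone who receives it reaches all agents within $\tau$ rounds. Indeed, these rounds contain $n-1$ of the windows in Assumption 1, and each window informs a new agent until all are informed.

### 2.2 Online Distributed Pseudoconvex Optimization

Agent $i$ has the cost $g_i^t(\mu)=\mathbb E[F_i^t(\mu;\zeta_{i,t})]$, where the noises $\zeta_{i,t}$ are independent. The costs and graphs are fixed in advance. In round $t$, the problem is
$$\min_{\mu\in\Lambda}\ g^t(\mu)=\sum_{i=1}^n g_i^t(\mu).$$
Each agent chooses a state $\mu_i(t)\in\Lambda$, observes $F_i^t(\cdot\,;\zeta_{i,t})$ at one point, and sends one message to its neighbors. Write $f^t=g^t/n$.

**Assumption 2** The set $\Lambda\subset\mathbb R^M$ is nonempty, compact and convex, with diameter at most $\kappa$.

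**Assumption 3** There is $\alpha\in(0,1]$ such that, for all $t$ and all $p,q\in\Lambda$, the inequality $\langle\nabla f^t(p),q-p\rangle\ge0$ implies $\langle\nabla f^t(q),q-p\rangle\ge\alpha\|q-p\|^2$.

**Assumption 4** There are $r,L>0$ such that, on $\Lambda+r\mathbb B$, we have $|F_i^t|\le L$ and $\|\nabla g_i^t\|\le L$, and $\nabla g_i^t$ is $L$-Lipschitz.

Let $\mu^*(t)$ minimize $g^t$ on $\Lambda$. First-order optimality and Assumption 3 give
$$\langle\nabla f^t(x),x-\mu^*(t)\rangle\ge\alpha\|x-\mu^*(t)\|^2,\qquad x\in\Lambda. \tag{1}$$
This is the only consequence of Assumption 3 that we use. Integrating along a segment gives
$$f^t(x)-f^t(\mu^*(t))\ge\tfrac\alpha2\|x-\mu^*(t)\|^2, \tag{2}$$
so the minimizer is unique. The dynamic regret and the path length are
$$\mathcal R_i^d(T)=\sum_{t=1}^T\big[g^t(\mu_i(t))-g^t(\mu^*(t))\big],\qquad \Gamma_T=\sum_{t=1}^{T-1}\|\mu^*(t+1)-\mu^*(t)\|.$$

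**Remark 1** This is the setting of [1], and $\mathcal R_i^d$ is the quantity bounded in [1, (35)]. Assumption 3 is strong pseudomonotonicity, with the sign used in the proofs of [1]. Bounds on gradients and Hessians enter [1] through the constants of its Theorem 1. They are needed on a neighborhood of $\Lambda$ there too, since the costs are evaluated at perturbed states. The class contains nonconvex costs with boundary minimizers, such as $x^3+x$ on $[-10,-1]$.

### 2.3 Online Distributed Algorithms

The algorithm has three layers. It uses a common point $x^{\rm in}\in\Lambda$, the integers
$$b=\max\{\tau,\lceil M^2/n\rceil\},\qquad a=\lceil8/\alpha\rceil,$$
and two constants $A\ge\max\{1,\kappa\}$ and $D>1$, which are chosen in Section 3.

**Network query.** Divide time into *frames* of $b$ rounds. A query $(x,\rho)\in\Lambda\times(0,1]$, known to all agents, is answered in three consecutive frames.

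1. *Sampling.* In each round, agent $i$ draws a fair bit $\iota$ and a uniform unit vector $v$. It observes $F=F_i^t(x+\iota r\rho v;\zeta_{i,t})$ and forms the pair
$$\Big(2(1-\iota)F,\ \frac{2\iota MF}{r\rho}\,v\Big).$$
Let $(Y_i,Z_i)$ be the average of these pairs over the frame.
2. *Averaging.* In each round, the agents average their pairs with the weights $\mathbf X(t)$.
3. *Election.* Each agent attaches to its pair two independent uniform numbers, a label and a coin. In each round it forwards the packet with the largest label it has seen.

At the end, all agents hold the same answer $(Y,Z)$ and the same coin.

The agents run three separate copies of the master algorithm below. Copy $c\in\{1,2,3\}$ samples in frames $c,c+3,c+6,\dots$, and in those frames every agent uses that copy's decision as its state $\mu_i(t)$. The first query of each copy only supplies a coin, and its decision is $x^{\rm in}$. Each later query is a *step* of the copy, whose random choices are generated from the preceding coin.

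All agents can therefore execute identical copies locally. In each round, an agent makes one evaluation and sends at most $2M+4$ real numbers.

**Tracker with floor $\delta>0$.** A tracker works in *epochs*. An epoch has a starting point $x_0$ and a scale $\rho$. The first epoch has $x_0=x^{\rm in}$ and $\rho=1$. At the point $x_k$, the tracker queries $(x_k,\rho)$ and sets
$$x_{k+1}=\Pi_\Lambda(x_k-\rho^4\hat Z),\qquad \hat Z=Z\min\{1,\rho^{-3}/\|Z\|\}. \tag{3}$$

- If $\|x_{k+1}-x_0\|>A\rho$, the epoch *escapes*. The next epoch has scale $2\rho$.
- Otherwise, if $k+1=a\rho^{-4}$, the epoch *completes*. The next epoch has scale $\rho/2$ if $\rho/2\ge\delta$, and scale $\rho$ otherwise.

In both cases the next epoch starts at $x_{k+1}$. Since $A\ge\kappa$, the scale never exceeds $1$.

**Master algorithm.** Stage $K=0,1,\dots$ starts from scratch and has $S=16^K$ steps. For $0\le j\le K$, put
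$$\delta_j=2^{j-K},\qquad N_j=\delta_j^{-4},\qquad R_j=S\delta_j^2=4^j\sqrt S,\qquad p_j=2^{-j/2}/32 .$$
For each *level* $j<K$, cut the stage into *blocks* of $N_j$ steps.

A *run* consists of a fresh tracker, an interval $I$ of steps, and a rate $p$. At each step of $I$, the run is *served* with probability $p$, meaning that its tracker makes the query and the update of that step. Otherwise it waits. If $\chi_s$ indicates service at step $s$, the *score* of the run is
$$\hat F(s)=p^{-1}\sum_{s'\in I,\ s'\le s}\chi_{s'}Y_{s'} .$$
We omit the argument $s$ when it is the last step of $I$. There are three kinds of runs.

- The *leader* covers the stage, with rate $1/2$ and initial floor $\delta_0$. Its current point is the decision at every step, whichever run is served.
- Each level-$j$ block $I$ has two *references*, each with floor $2^{j/4}\delta_j$ and rate $p_j$. Let $U_I(s)$ be the smaller of their two scores.
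- Each level-$j$ block $I$ has an independent flag $\xi_I\sim\mathrm{Bernoulli}(p_j)$. If $\xi_I=1$, the block has a *replay* with floor $\delta_j$ and rate $2^{-c_I-3}$, where $c_I$ counts the flagged blocks strictly containing $I$. Its final score is $\hat F_I$.

One uniform draw from $[0,1)$ decides which run is served. The leader owns $[0,1/2)$. The references own fixed disjoint subintervals of $[1/2,3/4)$, which is possible because $2\sum_jp_j<1/4$. Simultaneous replays have distinct values of $c_I$, so they fit into $[3/4,1)$. If no run is selected, the query only supplies a coin. We call the flags and these draws the *schedule*.

After step $s$, compute for each $j<K$
$$\hat V_j(s)=\sum_{I<s}\Big[U_I+\frac{\xi_I}{p_j}(\hat F_I-U_I)\Big]+U_{I(s)}(s). \tag{4}$$
Here $I(s)$ is the level-$j$ block containing $s$, and the sum runs over the earlier level-$j$ blocks. This quantity estimates the cumulative optimal cost. Level $j$ *rings* at step $s$ if
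$$\hat F_{\rm lead}(s)-\hat V_j(s)>DR_j. \tag{5}$$
If $j$ is the highest level that has rung so far and the leader's floor is at most $\delta_j$, replace the leader's tracker by a fresh one with floor $\delta_{j+1}$. The leader's score is not reset.

Each step needs at most one projection, and $O(\log T)$ trackers are stored at any time.

## 3 Main Results

Throughout, $C$ denotes constants that depend only on $\alpha,\kappa,L,r$ and may change from line to line.

**Theorem 1** *Under Assumptions 1–4, the constants $A$ and $D$ can be chosen, depending only on $\alpha,\kappa,L,r$, so that for all $i\in\mathcal V$ and all $T\ge1$,*
$$\mathbb E[\mathcal R_i^d(T)]\le Cn\Big(\sqrt{bT}+b^{2/5}\,T^{3/5}\,\Gamma_T^{2/5}\Big). \tag{6}$$

**Theorem 2** *Let $\Lambda=\mathbb B$, $T\ge1$, $\Gamma\ge0$ and $b_0=M^2/n$. Consider any algorithm that makes one evaluation per agent per round. It may be centralized and may know $T$ and $\Gamma$. For each $i$, there is an instance with $\Gamma_T\le\Gamma$ that satisfies Assumptions 2–4 with $(\alpha,\kappa,L,r)=(3/4,2,5,1)$ and on which*
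$$\mathbb E[\mathcal R_i^d(T)]\ge c\,n\min\Big\{T,\ \sqrt{b_0}\,T,\ \sqrt{b_0T}+b_0^{2/5}T^{3/5}\Gamma^{2/5}\Big\},$$
*where $c>0$ is an absolute constant.*

**Remark 2** The regret is always at most $2LnT$. For a fixed dimension and network, the minimax regret therefore has order $\min\{T,\sqrt T+T^{3/5}\Gamma^{2/5}\}$. If $M^2\ge n\tau$, the two theorems also match in $M$ and $n$. The comparison with [1] is as follows.

| Path length | Bound of [1] | Theorem 1 |
|---|---|---|
| $0$ | $T^{5/6}\sqrt{\ln T}$ | $T^{1/2}$ |
| $\Theta(1)$ | $T^{5/6}\sqrt{\ln T}$ | $T^{3/5}$ |
| $T^{1/3}$ | not sublinear | $T^{11/15}$ |

Our rate is also below the $T^{2/3}\Gamma^{1/3}$ rate of [10]. However, [10] keeps the queries feasible and charges regret at the query points, whereas [1] and this paper charge it at the states.

**Remark 3** By (2), (6) and the Cauchy–Schwarz inequality,
$$\sum_{t\le T}\mathbb E\|\mu_i(t)-\mu^*(t)\|=O\big(T^{3/4}+T^{4/5}\Gamma_T^{1/5}\big).$$
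The same order bounds the regret measured with the local cost $g_i^t$, as written in [1, (5)]. So the bound of [1] is improved under that definition as well.

**Remark 4** Unlike the step sizes of [1], our parameters use bounds on $1/\alpha$, $L$ and $\tau$. If these are unknown, restart at the times $2^m$ with guesses that increase to infinity. Only finitely many periods use invalid guesses. For any prescribed nondecreasing $w(T)\to\infty$, sufficiently slow growth of the guesses gives regret $O\big(w(T)(\sqrt T+T^{3/5}\Gamma_T^{2/5})\big)$.

We prove Theorem 1 through five lemmas. Fix one copy, and let $t_s$ be the first round of the sampling frame of step $s$. Define
$$\bar f_s=\frac1b\sum_{t=t_s}^{t_s+b-1}f^t,\qquad f_s^*=\frac1b\sum_{t=t_s}^{t_s+b-1}f^t(\mu^*(t)),\qquad e_s(x)=\bar f_s(x)-f_s^*\in[0,2L].$$
The decision $x$ incurs regret $nb\,e_s(x)$ in this frame. Also define
$$u_s=\mu^*(t_s),\qquad \Delta_s=\sum_{t=t_s}^{t_{s+1}-1}\|\mu^*(t+1)-\mu^*(t)\|,\qquad \Gamma_I=\sum_{s\in I}\Delta_s,$$
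$$\phi_s(x)=\langle\nabla\bar f_s(x),x-u_s\rangle+(L+2\kappa)\Delta_s .$$
Note that $\|u_{s+1}-u_s\|\le\Delta_s$.

**Lemma 2** *For $x\in\Lambda$, we have $\alpha\|x-u_s\|^2\le\phi_s(x)$ and $e_s(x)\le C\phi_s(x)$. Given the past and the schedule, the answer to a query $(x,\rho)$ at step $s$ satisfies*
$$|Y|\le2L,\qquad \mathbb EY=\bar f_s(x),\qquad\|\mathbb E\hat Z-\nabla\bar f_s(x)\|\le C\rho,\qquad\mathbb E\|\hat Z\|^2\le C\rho^{-2}.$$

**Proof** For $t$ in the sampling frame, put $\psi_t=\langle\nabla f^t(x),x-\mu^*(t)\rangle$. Since $\|\mu^*(t)-u_s\|\le\Delta_s$, (1) gives
$$\alpha\|x-u_s\|^2-2\kappa\Delta_s\le\psi_t\le\langle\nabla f^t(x),x-u_s\rangle+L\Delta_s .$$
Smoothness and (1) give
$$f^t(x)-f^t(\mu^*(t))\le\psi_t+\tfrac L2\|x-\mu^*(t)\|^2\le\big(1+\tfrac L{2\alpha}\big)\psi_t.$$
Averaging over $t$ proves the first two claims.

The answer is $(Y,Z)=\sum_j\Psi_{ij}(Y_j,Z_j)$, where $\Psi$ is the product of the weight matrices of the averaging frame and $i$ is the elected agent. The index $i$ is uniform and independent of the samples, and $\Psi$ is doubly stochastic. Hence $|Y|\le2L$ and $\mathbb E(Y,Z)=\frac1n\sum_j\mathbb E(Y_j,Z_j)$. This gives $\mathbb EY=\bar f_s(x)$.

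By the divergence theorem, as in [5],
$$\mathbb E\Big[\frac M{r\rho}\,g_j^t(x+r\rho v)\,v\Big]=\mathbb E\,\nabla g_j^t(x+r\rho v'),$$
where $v'$ is uniform in $\mathbb B$. Thus $\|\mathbb EZ_j\|\le L$ and $\|\mathbb EZ-\nabla\bar f_s(x)\|\le Lr\rho$. The samples are independent, $\sum_j\Psi_{ij}^2\le2/n$, and $nb\ge M^2$. Therefore
$$\mathbb E\|Z\|^2\le L^2+\frac2n\cdot\frac{4M^2L^2}{b\,r^2\rho^2}\le C\rho^{-2}.$$
Finally, $\|\hat Z\|\le\|Z\|$ and $\|Z-\hat Z\|\le\rho^3\|Z\|^2$, so clipping adds at most $C\rho$ to the bias. ∎

For the next two lemmas, suppose a tracker is served at fixed steps $s_1<\dots<s_H$ of an interval $I$. Put $s_{H+1}=s_H+1$, and replace $\Delta_{s_k}$ by $\sum_{s_k\le s<s_{k+1}}\Delta_s$, leaving $\phi_{s_k}$ unchanged. After renumbering the served steps consecutively, we have
$$\|u_{k+1}-u_k\|\le\Delta_k,\qquad \phi_k(x)\le\langle\nabla\bar f_k(x),x-u_k\rangle+C\Delta_k,\qquad\sum_k\Delta_k\le\Gamma_I .$$
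The last epoch may be cut short when the steps run out.

**Lemma 3** *Condition on the past at the start of an epoch of scale $\rho$, and number its steps $0,\dots,\nu-1$. Put*
$$N=a\rho^{-4},\quad d=\|x_0-u_0\|,\quad d'=\|x_\nu-u_\nu\|,\quad\gamma=\sum_{k<\nu}\Delta_k,\quad q=\rho+\mathbb E\gamma .$$
*Then, with $C$ independent of $A$,*
$$\mathbb Ed'\le d+Cq,\qquad\mathbb E[d'\mathbf 1_{\nu=N}]\le e^{-4}d+Cq, \tag{7}$$
$$\mathbb P(\text{escape})\le\frac{C(d+q)}{A\rho}, \tag{8}$$
$$\mathbb E\sum_{k<\nu}\phi_k(x_k)\le\frac{CA(d+q)}{\rho^3}. \tag{9}$$

**Proof** Let $\theta=\rho^4$, and let $\mathbb E_k$ denote expectation given the past before step $k$. On $\{k<\nu\}$, nonexpansiveness of the projection and Lemma 2 give
$$\mathbb E_k\|x_{k+1}-u_k\|^2\le\|x_k-u_k\|^2-2\theta\phi_k(x_k)+C\theta\big(\Delta_k+\rho\|x_k-u_k\|+\rho^2\big).$$
By Young's inequality and $\alpha\|x_k-u_k\|^2\le\phi_k(x_k)$,
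$$\mathbb E_k\|x_{k+1}-u_k\|^2\le\|x_k-u_k\|^2-\theta\phi_k(x_k)+C\theta(\rho^2+\Delta_k). \tag{10}$$

Put $h_k=(\|x_k-u_k\|^2+\rho^2)^{1/2}$ and $y=\|x_{k+1}-u_k\|^2+\rho^2$. By (10),
$$\mathbb E_ky\le(1-\alpha\theta)h_k^2+C\theta(\rho^2+\Delta_k).$$
Moreover, $h_{k+1}\le\sqrt y+\Delta_k\le(y+h_k^2)/(2h_k)+\Delta_k$ and $h_k\ge\rho\ge\theta$. Hence, on $\{k<\nu\}$,
$$\mathbb E_kh_{k+1}\le(1-\alpha\theta/2)h_k+C\theta\rho+C\Delta_k. \tag{11}$$
Sum (11) up to the stopping time $\nu\le N$, using $N\theta=a$ and $h_0\le d+\rho$. This gives the first part of (7).

By (11), the numbers $\bar h_k=\mathbb E[h_k\mathbf 1_{\nu\ge k}]$ satisfy
$$\bar h_{k+1}\le(1-\alpha\theta/2)\bar h_k+C\theta\rho+C\,\mathbb E[\Delta_k\mathbf 1_{\nu>k}].$$
Since $(1-\alpha\theta/2)^N\le e^{-4}$, the second part of (7) follows.

An escape implies $A\rho<\|x_\nu-x_0\|\le d'+\gamma+d$. Markov's inequality and (7) give (8).

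For (9), put $Q_k=\|x_k-u_k\|^2-\|x_0-u_k\|^2$. Each update (3) moves the point by at most $\rho$, so $\|x_k-x_0\|\le2A\rho$ for all $k\le\nu$. Hence, for $k<\nu$, the affine map $u\mapsto\|x_{k+1}-u\|^2-\|x_0-u\|^2$ is $4A\rho$-Lipschitz. By (10),
$$\mathbb E_kQ_{k+1}\le Q_k-\theta\phi_k(x_k)+C\theta(\rho^2+\Delta_k)+4A\rho\Delta_k .$$
Also, $Q_0=0$ and
$$-Q_\nu\le2\|x_\nu-x_0\|\,\|x_0-u_\nu\|\le4A\rho(d+\gamma).$$
Summing up to $\nu$ gives $\theta\,\mathbb E\sum_{k<\nu}\phi_k(x_k)\le CA\rho(d+q)$, which is (9). ∎

**Lemma 4** *For a sufficiently large constant $A$, a tracker with floor $\delta$ that is served at $H$ fixed steps of $I$ satisfies*
$$\mathbb E\sum_{\text{served }s}e_s(x_s)\le C\big(H\delta^2+\delta^{-2}+\Gamma_I\delta^{-3}\big).$$

**Proof** Since $e_s\le2L$, we may assume $H\ge1$ and $\delta\le1$. All scales then lie in $[\delta,1]$. Index the epochs by $m$, and put
$$\Sigma_1=\mathbb E\sum_md_m\rho_m^{-3},\qquad\Sigma_2=\mathbb E\sum_m\rho_m^{-2},\qquad P=\Gamma_I\delta^{-3}.$$
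These quantities are finite, $\Sigma_2\ge1$, and $\mathbb E\sum_mq_m\rho_m^{-3}\le\Sigma_2+P$.

If epoch $m+1$ exists, then epoch $m$ either escaped or completed. Therefore
$$d_{m+1}\rho_{m+1}^{-3}\le\rho_m^{-3}\Big(\tfrac18d_m'+8d_m'\mathbf 1_{\nu_m=a\rho_m^{-4}}\Big).$$
Since $\frac18+8e^{-4}<\frac12$, (7) gives $\Sigma_1\le\kappa+\frac12\Sigma_1+C(\Sigma_2+P)$. Hence
$$\Sigma_1\le C(\Sigma_2+P). \tag{12}$$

To bound $\Sigma_2$, divide the epochs that do not escape into three groups.

- A completed epoch that keeps its scale has $\rho<2\delta$ and length at least $\rho^{-4}$. Its term $\rho^{-2}$ is at most $4\delta^2$ times its length. These epochs contribute at most $4H\delta^2$.
- The number of halvings from $\rho$ to $\rho/2$ is at most one plus the number of escapes at scale $\rho/2$. These epochs contribute at most $2\delta^{-2}+\sum_{\text{escapes}}\rho_m^{-2}$.
- An unfinished last epoch contributes at most $\delta^{-2}$.

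With (8) and (12), this gives
$$\Sigma_2\le4H\delta^2+3\delta^{-2}+2\,\mathbb E\sum_{\text{escapes}}\rho_m^{-2}\le4H\delta^2+3\delta^{-2}+\frac{C_0}A(\Sigma_2+P),$$
where $C_0$ does not depend on $A$. Fix $A=\max\{1,\kappa,2C_0\}$. Then $\Sigma_2\le8H\delta^2+6\delta^{-2}+P$. By Lemma 2 and (9), the expected loss is at most $CA(\Sigma_1+\Sigma_2+P)$, which proves the claim. ∎

We now turn to the master algorithm. Fix a stage, and let $\Gamma$ be the sum of $\Delta_s$ over it. Put $V_I(s)=\sum_{s'\in I,\,s'\le s}f_{s'}^*$, and write $V(s)$ when $I$ is the whole stage.

Consider any run, including the leader, with rate $p$ and current point $x_s$ at step $s$. Its score decomposes as
$$\hat F(s)=V_I(s)+\ell(s)+\eta(s),\qquad \ell(s)=p^{-1}\sum_{s'\in I,\,s'\le s}\chi_{s'}e_{s'}(x_{s'}). \tag{13}$$
The process $\ell$ is nonnegative and nondecreasing. The increments of $\eta$ are $p^{-1}\chi_s(Y_s-e_s(x_s))-f_s^*$. Given the flags, Lemma 2 shows that they are martingale differences with variance at most $16L^2/p$. Doob's inequality gives
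$$\mathbb E\big[\max_s\eta(s)^2\,\big|\,\text{flags}\big]\le C|I|/p. \tag{14}$$
The schedule is independent of all sampling variables, noises and labels. We may therefore apply Lemma 4 conditionally on the schedule.

**Lemma 5** *For each $j<K$, there are random variables $\Theta_j,\epsilon_j\ge0$ such that*
$$-\epsilon_j\le\hat V_j(s)-V(s)\le\Theta_j+\epsilon_j\qquad\text{for all }s,$$
*and*
$$\mathbb E\Theta_j\le C\big(R_j+\Gamma\delta_j^{-3}\big),\qquad\mathbb E\epsilon_j^2\le C\big(2^{3j/2}S+\Gamma^2\delta_j^{-6}\big).$$

**Proof** Fix a level-$j$ block $I$. Let $H,H'$ be the numbers of steps at which its two references are served, and let $\ell,\ell'$ be their final losses in (13). Then $\mathbb EH=\mathbb EH'=p_jN_j$ and $\mathbb E[HH']\le(p_jN_j)^2$.

Given the schedule, the two references use disjoint sets of steps and are independent. Apply Lemma 4 to each, with floor $\delta=2^{j/4}\delta_j$, and then average over the schedule. We get
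$$\mathbb E\min\{\ell,\ell'\}^2\le\mathbb E[\ell\ell']\le C\Big(N_j\delta^2+\frac1{p_j\delta^2}+\frac{\Gamma_I}{p_j\delta^3}\Big)^2\le C\big(2^jN_j+2^{-j/2}\Gamma_I^2\delta_j^{-6}\big).$$
Put $E_I=\max_{s\in I}|U_I(s)-V_I(s)|$. By (13),
$$E_I\le\min\{\ell,\ell'\}+\max_s|\eta(s)|+\max_s|\eta'(s)|.$$
Use (14), $1/p_j=32\cdot2^{j/2}$ and $\sum_I\Gamma_I^2\le\Gamma^2$, and sum over the level-$j$ blocks. This gives
$$p_j^{-1}\sum_I\mathbb EE_I^2\le C\big(2^{3j/2}S+\Gamma^2\delta_j^{-6}\big). \tag{15}$$

For a replay, write $\hat F_I=V_I+\ell_I+\eta_I$ as in (13). By (4),
$$\hat V_j(s)-V(s)=\sum_{I<s}\frac{\xi_I}{p_j}\ell_I+\sum_{I<s}\frac{\xi_I}{p_j}\eta_I+\sum_{I<s}\Big(1-\frac{\xi_I}{p_j}\Big)(U_I-V_I)+\big(U_{I(s)}(s)-V_{I(s)}(s)\big).$$
Let $\Theta_j=\sum_I\xi_I\ell_I/p_j$, so that the first term lies in $[0,\Theta_j]$. Let $\epsilon_j$ be the sum of the maxima over $s$ of the absolute values of the other three terms. Independence of the flags gives
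$$\mathbb E[\xi_I2^{c_I}]=p_j\prod_{j'<j}(1+p_{j'})\le2p_j. \tag{16}$$

*First term.* Since $\delta_j^{-2}=N_j\delta_j^2$, Lemma 4 gives, for a flagged block,
$$\mathbb E[\ell_I\mid\text{flags}]\le C2^{c_I}\big(N_j\delta_j^2+\Gamma_I\delta_j^{-3}\big).$$
With (16), this proves the bound on $\mathbb E\Theta_j$.

*Second term.* Given the flags, it is a martingale indexed by the blocks. By Doob's inequality, (14) and (16), its maximum has second moment at most
$$Cp_j^{-2}\sum_IN_j\,\mathbb E[\xi_I2^{c_I}]\le CS/p_j\le C2^{j/2}S.$$

*Third term.* The references own fixed parts of $[0,1)$, so they are independent of all flags. Given the references, this term is a sum of independent centered variables. By Doob's inequality, its maximum has second moment at most $4p_j^{-1}\sum_I\mathbb EE_I^2$.

*Fourth term.* Its square is at most $\sum_IE_I^2$.

Together with (15), these estimates prove the bound on $\mathbb E\epsilon_j^2$. ∎

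**Lemma 6** *For a sufficiently large constant $D$, the decisions $x_s$ of a stage satisfy*
$$\mathbb E\sum_{s=1}^Se_s(x_s)\le C\big(\sqrt S+S^{3/5}\Gamma^{2/5}\big).$$

**Proof** If $K=0$ or $\Gamma>S/32$, the claim follows from $e_s\le2L$. Otherwise, let $j^*$ be the smallest level with $\Gamma\le S\delta_{j^*}^5$. It satisfies $j^*<K$ because $\delta_{K-1}=1/2$. With $R^*=R_{j^*}$, we have
$$\sqrt S\le R^*\le\sqrt S+4S^{3/5}\Gamma^{2/5},\qquad\Gamma\delta_j^{-3}\le R^*\quad(j\ge j^*). \tag{17}$$

Let $\ell$ and $\eta$ be the leader's processes in (13), and put $\eta^*=\max_s|\eta(s)|$. Then $\mathbb E\eta^*\le C\sqrt S$ by (14). Since $\chi_s$ is independent of $x_s$, the quantity to be bounded equals $\mathbb E\ell(S)$, which is finite. In the rest of the proof, constants do not depend on $D$.

Let $\sigma$ be the first step at which some level $j\ge j^*$ rings, with $\sigma=S$ if there is none. Let $R^+$ be the largest $R_j$ among the levels $j\ge j^*$ that ring during the stage, with $R^+=0$ if there is none.

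*Loss up to $\sigma$.* Level $j^*$ does not ring before $\sigma$, and the increments of $\ell$ are at most $4L$. By (5), (13) and Lemma 5,
$$\ell(\sigma)\le DR^*+\Theta_{j^*}+\epsilon_{j^*}+\eta^*+4L.$$
Taking expectations and using (17),
$$\mathbb E\ell(\sigma)\le(D+C)R^*. \tag{18}$$

*Loss after $\sigma$.* After $\sigma$, the leader uses only freshly started trackers with floors $\delta_k$, $k>j^*$, and at most one for each $k$. Condition on the schedule and on the history up to the start of such a tracker. Losses are nonnegative, so its contribution to $\ell(S)$ is at most what it would contribute if it were kept until the end of the stage. By Lemma 4 and (17), the conditional expectation of this contribution is at most
$$C\big(R_k+\delta_k^{-2}+\Gamma\delta_k^{-3}\big)\le CR_k.$$
This tracker is started only if level $k-1$ rings. The values $R_k$ of the started trackers therefore sum to at most $\frac{16}3R^+$. Hence, for a constant $C_1$,
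$$\mathbb E[\ell(S)-\ell(\sigma)]\le C_1\,\mathbb ER^+. \tag{19}$$

*The highest ringing level.* If level $j$ rings, then (5), (13) and Lemma 5 give
$$DR_j<\ell(S)+\eta^*+\epsilon_j\le\ell(S)+\eta^*+R_j+\epsilon_j^2/R_j .$$
Consequently,
$$(D-1)R^+\le\ell(S)+\eta^*+\sum_{j\ge j^*}\epsilon_j^2/R_j.$$
By Lemma 5 and (17),
$$\sum_{j\ge j^*}\frac{\mathbb E\epsilon_j^2}{R_j}\le C\sum_{j\ge j^*}\Big(2^{-j/2}\sqrt S+4^{j^*-j}R^*\Big)\le CR^* .$$
Therefore
$$(D-1)\,\mathbb ER^+\le\mathbb E\ell(S)+CR^*. \tag{20}$$

Fix $D=1+2C_1$. Then (18)–(20) give $\mathbb E\ell(S)\le(D+C)R^*+\frac12\mathbb E\ell(S)$. The claim follows from (17). ∎

**Proof of Theorem 1** The costs after round $T$ do not affect $\mathcal R_i^d(T)$, so we may take them equal to those of round $T$. Every stage then has $\Gamma\le\Gamma_T$.

The first three frames contribute at most $2Ln\min\{3b,T\}\le Cn\sqrt{bT}$. Each copy starts at most $T/b$ steps by round $T$, so every stage it has started has length $S\le16T/b$. These lengths form a geometric sequence. Since the losses are nonnegative, we may complete the last stage and sum Lemma 6 over the stages. The copy then contributes at most
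$$Cnb\Big(\sqrt{T/b}+(T/b)^{3/5}\Gamma_T^{2/5}\Big)$$
to the expected regret. Adding the three copies gives (6). ∎

## 4 A Worst-Case Example

This section proves Theorem 2. For a single learner, the rates in this lower bound are known [6, 10], and we follow the coordinatewise testing argument of [6, 10, 20]. We give the details because our model has $n$ observers, bounded observations and uncharged queries.

Put
$$\varepsilon=\min\Big\{1,\ b_0^{1/4},\ \max\big\{(b_0/T)^{1/4},(b_0\Gamma/T)^{1/5}\big\}\Big\},\qquad h=\frac\varepsilon{\sqrt M},\qquad N=\Big\lceil\frac{b_0}{\varepsilon^4}\Big\rceil\le\frac{2b_0}{\varepsilon^4}.$$
For $w\in\{-1,1\}^M$, define
$$f_w(x)=\frac12\|x\|^2-\frac{h^2}4\sum_{k=1}^Mw_k\sin(x_k/h).$$
The Hessian of $f_w$ has eigenvalues in $[3/4,5/4]$. Its minimizer is $zhw\in\mathbb B$, where $z\in(1/5,1/4)$ solves $4z=\cos z$. On $2\mathbb B$, both $|f_w|$ and $\|\nabla f_w\|$ are at most $9/4$.

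Cut the rounds into segments of length $N$, and draw an independent uniform $w$ for each segment. During the segment, every agent has the cost $f_w$. An evaluation at $x\in2\mathbb B$ returns $\pm5$ with probabilities $\frac12(1\pm f_w(x)/5)\in[1/4,3/4]$. Assumptions 2–4 hold with the stated constants.

We check the path length. If $\varepsilon\le(b_0/T)^{1/4}$, there is only one segment and $\Gamma_T=0$. Otherwise $\varepsilon^5\le b_0\Gamma/T$, and
$$\Gamma_T\le\varepsilon T/N\le\varepsilon^5T/b_0\le\Gamma.$$

Now flip one sign $w_k$ in one segment, keeping all other signs fixed. This affects at most $nN$ evaluations and changes each outcome probability by at most $h^2/20$. For Bernoulli laws, $\mathrm{KL}(p\|p')\le(p-p')^2/(p'(1-p'))$. By the chain rule, the divergence between the two laws of the whole interaction is at most
$$nNh^4/75\le2/75.$$
By Pinsker's inequality, their total variation distance is less than $1/2$.

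It follows that, for every round $t$ of the segment, $w_k[\mu_i(t)]_k\le0$ with probability at least $1/4$ under the random signs. On this event, coordinate $k$ of the state differs from that of the minimizer by at least $zh$. Therefore
$$\mathbb E\|\mu_i(t)-\mu^*(t)\|^2\ge Mz^2h^2/4\ge\varepsilon^2/100 .$$
By (2), the expected regret averaged over the signs is at least $3nT\varepsilon^2/800$. Some fixed choice of signs attains at least this value. Substituting $\varepsilon$ proves Theorem 2. ∎

## 5 Conclusions

For strongly pseudoconvex costs with noisy single-point feedback, the minimax expected dynamic regret has order $\min\{T,\sqrt T+T^{3/5}\Gamma_T^{2/5}\}$. One distributed algorithm attains this rate for all horizons and path lengths simultaneously. Its dependence on the dimension and the number of agents is also optimal when $M^2\ge n\tau$. We have not determined the optimal dependence on the network outside this range, or the rate when all evaluations must lie inside $\Lambda$.
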